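# A Short Proof of the Confidence Bound for Credible Label Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hüllermeier's instance-based learning method predicts a set of labels from $n$ stored cases and a step function with $m$ steps. Its main guarantee is that this set misses the true label with probability at most $2m/(n+1)$. We prove this bound in one paragraph, from the fact that an intersection of pairs has at most two elements. The proof selects no representative cases, breaks no ties, and compares no hypotheses learned from different samples. It applies to exchangeable cases in arbitrary spaces. The same idea gives an exact formula for the error probability and shows that the constant $2m$ is optimal.

## 1 Introduction

Instance-based learning estimates the label of a query from the labels of similar cases. In [7], Hüllermeier attaches a level of confidence to such estimates. His method learns how similar two labels must be, given the similarity of their instances, and returns all labels compatible with the stored cases. The main result [7, Theorem 3] bounds the probability of an incorrect prediction by $2m/(n+1)$. Its proof is deferred to the report [6], and the method is developed further in [8, 9].

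Bounds of this form usually rest on the leave-one-out principle [11]. One finds a small part of the sample that determines the learned hypothesis and shows that the query is unlikely to belong to it. General versions include the sampling lemma of Gärtner and Welzl [2], stable sample compression [4], and a recent lemma of Calafiore [1].

Our proof keeps the symmetry behind these results but dispenses with the determining subsample. It looks only at the cases shared by all the least similar pairs. The underlying count is not ours: it is familiar from the backwards analysis [10] of closest-pair algorithms, where at most two points have the property that their deletion increases the smallest distance [3, 5]. Our contribution is to apply this count directly to the prediction.

Section 2 recalls the method. Section 3 proves the bound and compares the proof with earlier arguments. Section 4 shows that the bound is sharp.

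## 2 Preliminaries

Let $\mathcal X$ be a set of instances and $\mathcal L$ a set of labels. They carry fixed similarity measures $\sigma_{\mathcal X}$ and $\sigma_{\mathcal L}$, which are symmetric, take values in $[0,1]$, and equal $1$ on identical arguments. Fix also a partition of $[0,1]$ into intervals $A_1,\dots,A_m$.

The memory consists of the cases $\langle x_i,\lambda_i\rangle$, $1\le i\le n$. The query is $x_0$, and its true label is $\lambda_0$. For $0\le i,j\le n$, write

$$a_{ij}=\sigma_{\mathcal X}(x_i,x_j),\qquad b_{ij}=\sigma_{\mathcal L}(\lambda_i,\lambda_j).$$

The *empirical similarity profile* $h_n$ is the step function whose value on $A_k$ is

$$\beta_k=\min\{\,b_{ij}\mid 1\le i,j\le n,\ a_{ij}\in A_k\,\},\qquad \min\emptyset=1. \tag{1}$$

The prediction is the *credible label set*

$$C^{est}(x_0)=\{\,\lambda\in\mathcal L\mid \sigma_{\mathcal L}(\lambda,\lambda_j)\ge h_n(a_{0j})\text{ for all }1\le j\le n\,\}. \tag{2}$$

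We assume that the similarity measures are measurable and that the $n+1$ cases are *exchangeable*, meaning that renumbering them does not change their joint distribution. This includes the setting of [7], where $\mathcal X$ is countable and the cases are i.i.d. The quantity to be bounded is

$$q_{n+1}=\Pr\big(\lambda_0\notin C^{est}(x_0)\big).$$

This probability is taken over both the memory and the query. The notation in [7] places the memory behind a conditioning bar, but the theorem has to be read in the averaged sense, since it is false for individual memories. To see this, take i.i.d. cases with two equally likely labels of similarity $0$. With positive probability, all stored labels agree. Then $h_n\equiv1$, only that label is predicted, and the conditional error probability is $1/2$. This exceeds $2m/(n+1)$ once $n\ge4m$.

## 3 The Confidence Bound

### 3.1 Weakest pairs

Call a two-element set $\{i,j\}\subseteq\{0,\dots,n\}$ a *$k$-pair* if $a_{ij}\in A_k$. Call it *weakest* if it minimizes $b_{ij}$ among all $k$-pairs. The query is treated like any other case here, and several pairs may be weakest.

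**Theorem 1** (Hüllermeier's bound). *For all $n\ge0$,*

$$q_{n+1}\le\frac{2m}{n+1}.$$

*Proof.* Let $K_k$ be the intersection of all weakest $k$-pairs, with $K_k=\emptyset$ if there is no $k$-pair. Then $|K_k|\le2$. By exchangeability, all $n+1$ indices are equally likely to lie in $K_k$, so

$$\Pr(0\in K_k)=\frac{\mathbb E|K_k|}{n+1}\le\frac2{n+1}.$$

If the prediction is incorrect, then by (2) there are a $k$ and a $k$-pair $\{0,j\}$ with $b_{0j}<\beta_k$. By (1), every $k$-pair that omits $0$ has label similarity at least $\beta_k$, and so is not weakest. Hence $0\in K_k$. The union bound over $k=1,\dots,m$ completes the proof. □

### 3.2 Consequences for the learning process

Suppose that i.i.d. cases arrive one at a time, and that each is first predicted and then stored. Summing Theorem 1 over $n=0,\dots,N-1$ gives Corollary 4 of [7] with an explicit rate.

**Corollary 2.** *The expected fraction of errors among the first $N$ predictions is at most $2m(1+\ln N)/N$.* □

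For completeness, we add the routine argument for the other theorem of [7], the convergence of the profiles. As there, let $\mathcal X$ be countable, and let each instance $x$ have positive probability and a fixed label $\lambda_x$. The *optimal admissible hypothesis* $h^*$ takes on $A_k$ the value

$$\beta_k^*=\inf\{\,\sigma_{\mathcal L}(\lambda_x,\lambda_{x'})\mid x,x'\in\mathcal X,\ \sigma_{\mathcal X}(x,x')\in A_k\,\},\qquad\inf\emptyset=1.$$

**Observation 3.** *Under these assumptions, $h_n\ge h_{n+1}\ge h^*$ for all $n$, and $\|h_n-h^*\|_\infty\to0$ almost surely, hence also in probability.*

*Proof.* The inequalities follow from (1). Fix $k$ and $\varepsilon>0$. If the set defining $\beta_k^*$ is empty, then $\beta_k=\beta_k^*=1$ throughout. Otherwise, some $x,x'$ contribute a value below $\beta_k^*+\varepsilon$ to that set. Almost surely both are eventually stored, and from then on $\beta_k<\beta_k^*+\varepsilon$. Apply this to the finitely many $k$ and to $\varepsilon=1,\frac12,\frac13,\dots$ □

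### 3.3 Comparison with earlier arguments

The shortest earlier route to Theorem 1 that we know has four steps:

1. Show that storing an incorrectly predicted case changes the profile.
2. Select at most $2m$ of the $n+1$ cases that induce the same profile as all of them.
3. Show that deleting an unselected case leaves the profile unchanged.
4. Conclude by symmetry.

As we recall it, Hüllermeier's own argument in [8], phrased in terms of "extremal" cases, follows this pattern. We did not have the proofs in [6, 8, 9] at hand, so our comparison is with this outline and with the general lemmas. The sampling lemma [2] supplies step 4 and leaves steps 1–3 to the application. Similarly, [1, Lemma 3] takes as input a selection rule that is consistent, stable under deletion, and compatible with renumbering.

Our proof keeps step 4, proves it in one line, and replaces steps 1–3 by a single comparison of label similarities. It never forms a second profile. All it uses about $h_n$ is that it is a step function consistent with the stored pairs.

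The sets $K_k$ are not the selection of step 2 under another name, as an example with ties shows. Let $m=1$, and let the sample consist of $r\ge2$ copies of each of two cases whose labels have similarity $0$. A deterministic selection compatible with renumbering takes either all copies of a case or none. To reproduce the profile $h\equiv0$, it must therefore take all $2r$ cases. Reaching the constant $2$ through a selection thus needs a further device, such as random tie-breaking, conditioning on the unordered sample, or passing to the cases whose deletion changes the profile. In our proof, $K_1$ is simply empty.

The simplification consists in removing these steps from an argument that was already short. We do not claim a new probabilistic principle.

## 4 Sharpness of the Bound

The sets $K_k$ describe the errors exactly. Let $K$ be the union of those $K_k$ for which the weakest $k$-pairs have label similarity less than $1$.

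**Observation 4.** *The prediction is incorrect if and only if $0\in K$. Consequently,*

$$q_{n+1}=\frac{\mathbb E|K|}{n+1}. \tag{3}$$

*Proof.* If the prediction is incorrect, the proof of Theorem 1 gives $0\in K_k$ and a $k$-pair with $b_{0j}<\beta_k\le1$. Thus $0\in K$.

Conversely, suppose that $0\in K_k$ and that a weakest $k$-pair $\{0,j\}$ has $b_{0j}<1$. Every $k$-pair omitting $0$ has label similarity greater than $b_{0j}$. The terms with equal indices in (1), and the empty minimum, are $1$. Hence $\beta_k>b_{0j}$, and (2) excludes $\lambda_0$.

Formula (3) now follows by exchangeability. □

By (3), the bound is nearly attained when each interval is likely to have a unique weakest pair, of label similarity below $1$, and these pairs are disjoint. This can be arranged within the original setting of [7].

**Theorem 5.** *Fix the partition, $n\ge1$ and $\varepsilon>0$, and let $B$ be binomial with parameters $n+1$ and $1/m$. There is a problem with finite $\mathcal X$, deterministic labels and i.i.d. cases for which*

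$$q_{n+1}\ge\frac{2m}{n+1}\big(\Pr(B\ge2)-\varepsilon\big).$$

*Proof.* Let $\mathcal X=\mathcal L$ consist of $m$ disjoint blocks of $M$ points each. Put $\lambda_x=x$ and sample uniformly. Give distinct points of block $k$ an instance similarity in $A_k$ and a label similarity in $[0,\frac12)$, using different label similarities for different unordered pairs. Give points of different blocks instance similarity $0$ and label similarity $\frac12$.

Suppose that $x_0,\dots,x_n$ are distinct and that at least two of them lie in block $k$. Then there is exactly one weakest $k$-pair. It lies in that block and contributes two indices to $K$. Contributions from different blocks are disjoint.

The number of sampled points in a given block is distributed as $B$, and the probability of any repetition is at most $\binom{n+1}2/(mM)$. Therefore

$$\mathbb E|K|\ge2m\left(\Pr(B\ge2)-\frac1{mM}\binom{n+1}2\right).$$

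Take $M$ large and apply (3). □

For fixed $m$, we have $\Pr(B\ge2)\to1$ as $n\to\infty$. So for no $m$ can the constant $2m$ in Theorem 1 be replaced by a smaller one.

## 5 Summary

A credible label set can miss the true label only if, for some interval, the query belongs to every weakest pair. For each of the $m$ intervals, at most two of the $n+1$ cases have this property, and symmetry gives the bound $2m/(n+1)$. The constant is optimal. Since the proof needs neither countability nor deterministic labels, it also covers regression with noise.
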